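# A Fourth-Root Law for Diagnostic Inference in Belief Nets with Negative Product Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative probabilities of diagnostic hypotheses are cheap to compute, but absolute probabilities depend on all the hypotheses that a search leaves unexamined. We show how to measure this remainder in any network where marginal explanatory power declines and the no-disease hypothesis is possible. The method is randomized, and rests on an isoperimetric inequality for log-submodular weights. In all such networks it estimates the probability that a given diagnosis is complete, to additive error ε, in time polynomial in the number of diseases and 1/ε.

Suppose further that the prior and the likelihood are each log-submodular. Let p₀ be the prior probability of no disease, and ℓ the probability of the findings given no disease. Then the probability of the findings and all disease posteriors can be approximated with $\ell^{-1/4}/p_0$ hypothesis evaluations, up to polynomial factors. Forward sampling can need 1/ℓ. The exponent 1/4 is optimal among methods that see the network only through such evaluations, even for constant p₀. For constant p₀ we also determine the optimal anytime convergence rate, to leading order.

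## 1 INTRODUCTION

Search-based diagnosis examines the most plausible combinations of diseases and compares them by their relative probabilities (Cooper, 1984; Peng & Reggia, 1987). Decisions call for absolute probabilities, and so for the total weight of the combinations not examined. Henrion (1991) showed that negative product synergy, or "explaining away", makes the marginal explanatory power (MEP) of a disease decline as other diseases are added. His TopN algorithm uses this fact to bound the unexamined weight.

That work left three questions open. TopN presumes that plausible hypotheses are few, but is that enough to make inference efficient? Its bounds were sometimes vacuous even when its estimates were accurate. How much can a method that exploits synergy gain over forward sampling? And how fast can an anytime method converge?

This paper gives answers for randomized methods. They follow from one consequence of declining MEP: a family of hypotheses with appreciable total weight cannot be cut off from the no-disease hypothesis by a family of much smaller weight. The results, with assumptions stated in Section 2, are these.

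* Under declining MEP, absolute probabilities cost a polynomial times the *effective number of hypotheses*. This counts 1 for each hypothesis at least as probable as no disease, and counts each other hypothesis by its relative probability (Theorem 4). The probability that a diagnosis is complete has a fully polynomial additive approximation, however unlikely the findings (Theorem 5).
* Let the prior and likelihood each be log-submodular, and write $P(F)=e^{-a}$ and $\ell=e^{-m}$, where $F$ denotes the findings. For $a<m$, inference costs a polynomial times
$$p_0^{-1}e^{a(m-a)/m}\;\le\;p_0^{-1}\ell^{-1/4}.$$
With only a polynomial times $e^t/p_0$ evaluations, where $t\le m/4$, we can locate $\ln P(F)$ in an interval of length $m-2\sqrt{mt}+3$ (Theorems 7 and 8).
* None of these exponents, nor the leading term of this length, can be improved by a method restricted to evaluating hypotheses (Theorem 9).

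I first describe the networks and review earlier algorithms. I then prove the structural inequality, derive the method from it, and end with the lower bounds.

## 2 DIAGNOSTIC NETWORKS

Let $\Delta$ be a set of $n$ binary diseases. A *hypothesis* $h\subseteq\Delta$ states that exactly the diseases in $h$ are present. It has prior $P(h)$ and likelihood $L(h)=P(F\mid h)$. Write $p_0=P(\varnothing)$ and $\ell=L(\varnothing)$.

**Assumption 1 (leaks):** $p_0\ell>0$.

The *relative probability* of $h$ is $R(h)=P(h)L(h)/(p_0\ell)$. Its posterior is $R(h)/Z$, where $Z=\sum_h R(h)=P(F)/(p_0\ell)$.

**Definition 1 (log-submodular):** A function $w\ge0$ on hypotheses is *log-submodular* if, for all $g$ and $h$,

$$w(g)\,w(h)\ \ge\ w(g\cup h)\,w(g\cap h).\qquad[1]$$

For positive $w$, this says that the MEP of a disease $d$, namely $w(h\cup\{d\})/w(h)$, does not increase as $h$ grows within $\Delta\setminus\{d\}$. Products and positive powers preserve [1]. The indicator of any family closed under subsets satisfies it.

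**Assumption 2 (declining MEP):** $R$ is log-submodular.

**Assumption 3 (separate NPS):** $P$ and $L$ are each log-submodular.

Assumption 3 implies Assumption 2. It holds in bipartite leaky noisy-OR (BN2O) networks for any mixture of positive and negative findings. Henrion's more general BN2NPS networks have independent diseases, conditionally independent findings, positive links and negative product synergy (NPS). They satisfy Assumption 3 whenever NPS holds for the observed value of each finding. The assumption also allows some dependence among diseases, including mutual exclusion.

**Definition 2 (evaluation):** An *evaluation* of $h$ returns $P(h)$ and the probability of each observed finding given $h$.

We measure cost in evaluations. The other work done by our algorithms is polynomial per evaluation, with real arithmetic at unit cost. The lower bounds allow unlimited other computation.

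## 3 INFERENCE ALGORITHMS

Approximating posteriors in general networks is NP-hard (Dagum & Luby, 1993). Forward sampling and likelihood weighting (Henrion, 1988; Shachter & Peot, 1989) can need order $1/P(F)$ samples. This can be of order $1/\ell$, as for one disease of prior $\ell$ that always causes a finding with leak $\ell$. Quickscore (Heckerman, 1989) is exact and exponential only in the number of positive findings, but it requires the noisy-OR formula. Threshold searches have been developed by Poole (1993) and Huang and Henrion (1996). Lou, Dechter and Ihler (2017) interleave search with importance sampling.

For log-submodular models, Djolonga and Krause (2014) and Bian, Buhmann and Krause (2018) give variational bounds, whose error cannot in general be made small. Gotovos, Hassani and Krause (2015) bound the mixing time of Gibbs sampling by an exponential in the distance of the log-weight from additivity. Polynomial bounds are known under weak-interaction or curvature conditions (see also Rebeschini & Karbasi, 2015; Chen & Wang, 2026). Our results place no limit on the strength of interactions.

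Several tools below are classical. Theorem 1 is a weighted relative of the Kruskal–Katona theorem and of the clique inequalities of Fisher and Ryan (1992). We use flows to analyze a random walk (Sinclair, 1992), estimation from its excursions (Mykland, Tierney & Yu, 1995), and reweighting from a tempered distribution (Jennison, 1993). The contribution is the routing theorem that declining MEP yields, and the matching cost bounds that follow.

## 4 NOTATION

Write $h-d$ for $h\setminus\{d\}$, and $x_+$ for $\max(x,0)$. A *weight* is a log-submodular function $w$ with $w(\varnothing)=1$. Applying [1] to $g\subseteq h$ and $h\setminus g$ shows that the support of a weight is closed under subsets.

For a family $A$ of hypotheses, $w(A)=\sum_{h\in A}w(h)$. Its *shadow* is
$$\partial A=\{h-d:\ h\in A,\ d\in h\}.$$
Call $h$ *heavy* if $w(h)\ge1$, and *light* otherwise. The *effective number of hypotheses* is

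$$N(w)=\sum_h\min(1,w(h)).\qquad[2]$$

It can be small even when a few hypotheses have enormous weight, or when exponentially many light hypotheses carry most of the posterior.

## 5 DECLINING MEP AND THE SHADOW THEOREM

We use the Loomis–Whitney inequality in its functional form (Loomis & Whitney, 1949; Finner, 1992). For $k\ge2$ and nonnegative $f$ on $\Delta^{k-1}$,

$$\sum_{x\in\Delta^k}\ \prod_{i=1}^k f(x_{-i})^{1/(k-1)}\ \le\ \Big(\sum_y f(y)\Big)^{k/(k-1)},\qquad[3]$$

where $x_{-i}$ is $x$ with its $i$th coordinate omitted.

**Theorem 1 (shadow):** For any weight $w$ and any family $A$ of hypotheses of size $k\ge2$,

$$\big(k!\,w(A)\big)^{1/k}\ \le\ \big((k-1)!\,w(\partial A)\big)^{1/(k-1)}.\qquad[4]$$

In particular, $w(\partial A)\ge\frac43\min(1,w(A))$.

**Proof:** Let $h=\{d_1,\dots,d_k\}$ have positive weight. Then $w(h)$ is the product over $i$ of the MEP of $d_i$ with respect to $\{d_1,\dots,d_{i-1}\}$. By [1], each factor is at least $w(h)/w(h-d_i)$. Hence

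$$w(h)^{k-1}\ \le\ \prod_{d\in h}w(h-d).\qquad[5]$$

This also holds when $w(h)=0$.

Let $f(y)=w(g)$ if $y$ is an ordering of some $g\in\partial A$, and $f(y)=0$ otherwise. Then $\sum f=(k-1)!\,w(\partial A)$. By [5], each of the $k!$ orderings of each $h\in A$ contributes at least $w(h)$ to the left side of [3]. This proves [4].

Rearranging gives $w(\partial A)\ge k\,(k!)^{-1/k}\,w(A)^{1-1/k}$. The arithmetic–geometric mean inequality gives $(k!)^{1/k}\le(k+1)/2$, so the coefficient is at least $4/3$. QED.

One consequence is a deterministic bound on unexamined hypotheses. Let $Z_j$ be the total weight of hypotheses of size $j\ge1$, and put $x=(j!Z_j)^{1/j}$. Repeated use of [4] shows that all larger hypotheses together weigh at most $\sum_{k>j}x^k/k!$.

The main use of Theorem 1 is to move weight down to $\varnothing$ without congestion. An *edge* is a pair $(h,h-d)$ with $d\in h$.

**Theorem 2 (routing):** Let $w$ be a weight, and let $v$ be either $w$ or $\min(1,w)$. Let $\rho$ be a function on nonempty hypotheses with $0\le\rho\le v$ and total $|\rho|\le1$. Then there is a nonnegative downward flow $J$ on edges, with net outflow $\rho(h)$ at each nonempty $h$, such that

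$$J(h,h-d)\le4\min\big(v(h),v(h-d)\big),\qquad \sum_{\text{edges}}J\le n|\rho|.\qquad[6]$$

**Proof:** For either choice of $v$ we have $v(\partial A)\ge\min(1,w(\partial A))$ and $w(A)\ge v(A)$. So for any family $A$ of hypotheses of size $k\ge2$, Theorem 1 gives

$$3v(\partial A)\ \ge\ \min\big(3,\,4v(A)\big).\qquad[7]$$

We build the flow from size $n$ downward. The *load* of $h$ is $\rho(h)$ plus its inflow. The total load at any one size is at most $|\rho|\le1$. We maintain that the load of $h$ is at most $4v(h)$, which is true at size $n$.

At size $k\ge2$, any family $A$ has load at most $\min(1,4v(A))$. By [7] this is at most $3v(\partial A)$. The weighted form of Hall's theorem therefore lets us send all the load down one level so that each $g$ receives at most $3v(g)$. The load of $g$ is then at most $4v(g)$, and the edges used satisfy [6].

At size 1, send each load to $\varnothing$. It is at most $\min(4v(h),1)$, which satisfies [6] because $v(\varnothing)=1$. Each of the $n$ levels passes down at most $|\rho|$. QED.

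## 6 SEARCH METHOD

Given a weight $w$ and a function $\varphi$ with values in $[0,1]$, we want the sum
$$S=\sum_h w(h)\varphi(h).$$
The method has two parts.

**Heavy hypotheses.** Starting from $\varnothing$, evaluate every one-disease extension of every heavy hypothesis found. By [5], each nonempty heavy $h$ has a heavy predecessor $h-d$; for singletons this is $\varnothing$. The search therefore finds all heavy hypotheses in $O(nN(w))$ evaluations. Add up their contribution to $S$ exactly.

**Light hypotheses.** Let $v=\min(1,w)$. From the current hypothesis $h$, choose a disease uniformly and switch its status to obtain $h'$. Move to $h'$ with probability $\min(1,v(h')/v(h))$, and otherwise stay. An *excursion* starts at $X_0=\varnothing$ and ends at the first time $\tau\ge1$ with $X_\tau=\varnothing$. Its score is
$$Y=\sum_{s<\tau}\psi(X_s),$$
where $\psi$ equals $\varphi$ on light hypotheses and 0 on heavy ones. Average $\lceil32n^2/\varepsilon^2\rceil$ independent scores, and take the median of $O(\log(2/\delta))$ such averages.

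**Theorem 3 (summation):** For $0<\varepsilon,\delta<1$, the two parts together estimate $S$ within $\varepsilon\max(1,S)$, with probability at least $1-\delta$. The expected number of evaluations is
$$O\big(n^2N(w)\,\varepsilon^{-2}\log(2/\delta)\big).$$

**Proof:** The walk is irreducible on the support of $w$ and reversible with respect to $v$. Let $T$ be its transition matrix. An edge has conductance
$$c(h,h')=v(h)T(h,h')=\min\big(v(h),v(h')\big)/n.$$
By the cycle formula for stationary measures, an excursion visits $h$ on average $v(h)/v(\varnothing)=v(h)$ times. So $\mathbb E\tau=N(w)$, which gives the cost. Also $\mathbb EY=\sum v\psi$, which is the light part of $S$. Call it $S'$.

It remains to bound the variance. Let $u(h)$ be the expected sum of $\psi$ along a walk started at $h$ and stopped on reaching $\varnothing$. Thus $u(\varnothing)=0$, and $u-Tu=\psi$ elsewhere. Since
$$Y^2\le2\sum_{s<\tau}\psi(X_s)\sum_{s\le s'<\tau}\psi(X_{s'}),$$
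the Markov property gives $\mathbb EY^2\le2Q$, where

$$Q=\sum_h v\psi u=\sum_h v\,u\,(u-Tu)=\sum_{\text{edges}}c\,(\nabla u)^2.\qquad[8]$$

Here $\nabla u=u(h)-u(h-d)$, and edge sums run over the support.

Put $B=\max(1,S')$ and apply Theorem 2 to $\rho=v\psi/B$. Its flow has $J\le4nc$, so
$$\sum J^2/c\ \le\ 4n\sum J\ \le\ 4n^2S'/B.$$
Summation by parts and the Cauchy–Schwarz inequality give
$$\frac QB=\sum_h\rho u=\sum_{\text{edges}}J\,\nabla u\ \le\ \Big(\frac{4n^2S'}{B}\Big)^{1/2}Q^{1/2}.$$
Hence $Q\le4n^2S'B$, and

$$\mathbb EY^2\ \le\ 8n^2\,S'\max(1,S').\qquad[9]$$

By Chebyshev's inequality, each average is within $\varepsilon B$ of $S'$ with probability at least $3/4$. The median raises this to $1-\delta$. QED.

The method does not need to know $N(w)$. The same excursions serve for any number of functions $\varphi$.

## 7 OBTAINING ABSOLUTE PROBABILITIES

**Theorem 4 (absolute probabilities):** Under Assumptions 1 and 2, we can find $Z$ and $P(F)$ within a factor $1\pm\varepsilon$, and every disease posterior within $\varepsilon$, with probability at least $1-\delta$. The expected number of evaluations is
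$$O\big(n^2N(R)\,\varepsilon^{-2}\log(2n/\delta)\big).$$

**Proof:** Apply Theorem 3 to $w=R$, with error $\varepsilon/4$ and failure probability $\delta/(n+1)$. Use $\varphi=1$ and the indicator of each disease. All $n+1$ sums are at most $Z$, and $Z\ge1$, so each is found within $\varepsilon Z/4$. Each ratio is then in error by at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. QED.

One useful question can be answered quickly however large $N(R)$ is. Having settled on certain diseases, how likely is it that the patient has no others?

**Theorem 5 (completeness of a diagnosis):** Under Assumptions 1 and 2, let $h$ and $g$ be disjoint, with $R(h)>0$. Let $q$ be the probability that no disease outside $h$ is present, given $F$, the presence of all of $h$, and the absence of all of $g$. Then $O(n^2/\varepsilon^3)$ evaluations determine $q$ within $\varepsilon$, with probability at least $3/4$.

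**Proof:** The function $w(x)=R(h\cup x)/R(h)$ is a weight on subsets of $\Delta\setminus(h\cup g)$. Its total is $S=1/q\ge1$. Run the method with $\varphi=1$, error $\varepsilon/2$ and $\delta=1/8$, and return the reciprocal of the estimate. If the run exceeds $Cn^2/\varepsilon^3$ evaluations, return 0.

A run allowed to finish would give $q$ within $\varepsilon$ with probability at least $7/8$. If $S>1/\varepsilon$, the answer 0 is also correct. Otherwise $N(w)\le1/\varepsilon$, and for a suitable constant $C$ Markov's inequality bounds the chance of interruption by $1/8$. QED.

Theorem 2 also gives a general bound for ordinary stochastic simulation.

**Theorem 6 (relaxation time):** Under Assumptions 1 and 2, the walk of Section 6 with $v=R$, whose stationary distribution is the posterior, has spectral gap at least $P(\varnothing\mid F)/(4n^2)$.

**Proof:** Route $\rho=R/Z$, and decompose the flow into paths to $\varnothing$, each of length at most $n$. For any function $u$, Cauchy–Schwarz along each path gives
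$$\operatorname{Var}(u)\le\sum_h\rho(h)\big(u(h)-u(\varnothing)\big)^2\le n\sum J(\nabla u)^2\le4n^2\sum c(\nabla u)^2.$$
The last sum is $Z$ times the Dirichlet form of the walk, and $1/Z=P(\varnothing\mid F)$. QED.

Randomness is necessary in Theorem 4. Fix $k$, and let $R(h)=n^{-|h|}$ for $|h|\le k$ and 0 otherwise, so that $N(R)\le e$. Suppose a deterministic method makes $o(n^k)$ evaluations. It sees the same values if $R$ is set to 0 on every unevaluated hypothesis of size $k$. This change preserves [1] but lowers $Z$ by $(1-o(1))/k!$. Since $k$ is arbitrary, no deterministic method is polynomial in $n$, $N(R)$ and $1/\varepsilon$.

## 8 DISCOUNTING THE EVIDENCE

Strong evidence makes many poor hypotheses more probable than no disease, which inflates $N(R)$. We can avoid them by searching with the likelihood raised to a power $\beta\le1$, and restoring the remaining power in the score. Write

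$$a=\ln\frac1{P(F)},\qquad m=\ln\frac1\ell,\qquad E=\begin{cases}a(m-a)/m&\text{if }a<m,\\0&\text{otherwise.}\end{cases}\qquad[10]$$

Always $E\le a$ and $E\le m/4$.

**Theorem 7 (fourth root):** Under Assumptions 1 and 3, there is a method that, with probability at least $3/4$, finds $P(F)$ within a factor $1\pm\varepsilon$ and every disease posterior within $\varepsilon$, using
$$\tilde O\big((m+1)\,n^2\varepsilon^{-2}\,e^{E}/p_0\big)$$
evaluations. Here $\tilde O$ hides logarithms of $n+1$ and $m+2$. In particular, the cost is at most a polynomial times $\ell^{-1/4}/p_0$.

**Proof:** For $0<\beta\le1$, define
$$w_\beta(h)=\frac{P(h)}{p_0}\Big(\frac{L(h)}{\ell}\Big)^{\beta},\qquad \varphi_\beta(h)=L(h)^{1-\beta},$$
with $\varphi_1=1$. Then $w_\beta$ is a weight, $0\le\varphi_\beta\le1$, and $w_\beta\varphi_\beta$ is proportional to the posterior. Jensen's inequality gives $\sum_h P(h)L(h)^\beta\le P(F)^\beta$. Hence

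$$S_\beta=\sum_h w_\beta\varphi_\beta=\frac{e^{\beta m-a}}{p_0},\qquad N(w_\beta)\le\frac{e^{\beta(m-a)}}{p_0}.\qquad[11]$$

The estimate of $S_\beta$ has small relative error once $S_\beta\ge1$. Since $a$ is unknown, we raise $\beta$ in stages.

At stage $i=1,2,\dots$, set $\beta=\min(1,i/m)$, or $\beta=1$ if $m=0$. Use Theorem 3 to estimate $S_\beta$ and, for each disease, the part of $S_\beta$ in which that disease is present. Take error $\varepsilon/4$ and $\delta=1/(8(n+1)(m+1))$. Stop if $\beta=1$ or the estimate of $S_\beta$ is at least 2.

There are at most $m+1$ stages, so all estimates are accurate with probability at least $7/8$. Suppose they are. On stopping we have $S_\beta\ge1$, because $S_1=Z\ge1$ and a sum below 1 cannot have an estimate of 2. The argument of Theorem 4 then gives the posteriors and $P(F)=p_0\ell^\beta S_\beta$ to the stated accuracy.

The method stops by stage $\lceil a\rceil+2$, since there either $\beta=1$ or $S_\beta\ge e^2$. Up to that stage $\beta m\le a+3$, so $\beta(m-a)\le E+3$. By [11], each of these stages has $N(w_\beta)\le e^{E+3}/p_0$. Markov's inequality bounds their total cost as claimed, with probability at least $7/8$. QED.

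An interrupted run is also informative, because by [11] a slow stage implies that $P(F)$ is not too small.

**Theorem 8 (anytime rate):** Under Assumptions 1 and 3, let $0\le t\le m/4$. With $\tilde O\big((m+1)^2n^2e^t/p_0\big)$ evaluations we can find an interval of length at most

$$m-2\sqrt{mt}+3\qquad[12]$$

that contains $\ln P(F)$ with probability at least $3/4$.

**Proof:** Run the stages above with error $1/2$. Let $b$ be the expected-cost bound of Theorem 3 for a weight with $N(w)=e^t/p_0$. Interrupt the method if a stage uses more than $8(m+1)b$ evaluations.

With probability at least $3/4$, every completed estimate is accurate and no stage with $N(w_\beta)\le e^t/p_0$ is interrupted. Assume this. If the method stops normally, it locates $a$ in an interval of length $\ln3$.

Otherwise, let stage $i$, with exponent $\beta$, be interrupted. Then [11] gives $\beta(m-a)>t$. If $i>1$, the previous stage had an estimate below 2, so its sum was below 4. Thus $e^{i-1-a}<4$, and $a>i-3\ge\beta m-3$. This lower bound on $a$ is trivial if $i=1$. Therefore
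$$\beta m-3\ \le\ a\ \le\ m-t/\beta.$$
Since $\beta m+t/\beta\ge2\sqrt{mt}$, the length is at most [12]. QED.

These results also cover some positive dependence among diseases. Suppose $L$ is log-submodular, and the diseases form independent clusters of size at most $s$, with any joint distribution inside each cluster and with $p_0\ell>0$. Treat each nonempty subset of a cluster as one compound disease. Set $P$ and $L$ to zero on any hypothesis with two compounds from the same cluster. Distinct compounds in a permitted hypothesis are disjoint, so Assumption 3 holds. The theorems apply with $n$ replaced by at most $2^sn$.

## 9 LIMITS ON PERFORMANCE

Say that a randomized method *solves a task within a budget* if, on every network considered, it halts within that many evaluations with a correct answer with probability at least $3/4$. *Coarse inference* means either of two tasks: estimating $P(F)$ within a factor 2, or estimating every disease posterior within $1/3$.

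**Theorem 9 (optimality):** Consider BN2NPS networks with two observed findings that satisfy Assumptions 1 and 3 and have $p_0\ge1/4$. Fix $C>0$ and $0<\eta<1$, and write $\Pi=(n(m+1))^C$. No method that sees the likelihoods only through evaluations can do any of the following.

(a) Solve coarse inference within $\Pi\,N(R)^{1-\eta}$ evaluations.

(b) Solve coarse inference within $\Pi\,e^{(1-\eta)E}$ evaluations, even with $a/m$ confined to a given open subinterval of $(0,1)$. In particular, without that restriction, $\Pi\,\ell^{-(1-\eta)/4}$ evaluations do not suffice.

(c) For a fixed $0<\sigma<1/4$, locate $\ln P(F)$ in an interval of length $(1-2\sqrt\sigma-\eta)m$ within $\Pi\,e^{\sigma m}$ evaluations.

**Proof:** We use the standard device of hiding one set. Fix integers $1\le j<k$ and a real $\gamma>k/(k-j)$, and let $n\to\infty$. The diseases are independent with prior $1/n$. For a family $D$ closed under subsets, define
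$$P(f_1\text{ present}\mid h)=n^{-\gamma(k-|h|)_+},\qquad P(f_2\text{ absent}\mid h)=2^{-|h|-1}\,\mathbf 1[h\in D].$$
The evidence is that $f_1$ is present and $f_2$ absent. Both displayed functions are log-submodular, and both findings have positive links.

The presence of $f_2$ satisfies NPS as well. Adding a disease to $h\in D$ raises its probability by at least $2^{-|h|-2}$. Adding a disease to a proper superset of $h$ raises it by at most that amount. Outside $D$ nothing changes. So this probability is positive, nondecreasing and submodular, and hence log-submodular.

In the *null* network, $D$ consists of all hypotheses of size at most $j$. In the network *planted* at a set $K$ of $k$ diseases, $D$ also contains the subsets of $K$. Both have $m=\gamma k\ln n+\ln2$ and $N(R)=O(n^j)$.

In the null network, hypotheses of size $j$ dominate, so $P(F)=\Theta(n^{-\gamma(k-j)})$. By symmetry each disease has posterior at most $j/n$. Planting adds terms $\Theta(n^{-s-\gamma(k-s)})$ for sizes $j<s\le k$. Since $\gamma>1$ and $\gamma(k-j)>k$, the hypothesis $K$ dominates everything else. It has posterior $1-o(1)$, and $P(F)=\Theta(n^{-k})$. Thus

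$$a_{\rm null}=\gamma(k-j)\ln n+O(1),\qquad a_{\rm planted}=k\ln n+O(1),\qquad[13]$$

and no answer to coarse inference is correct for both networks.

The networks differ only on subsets of $K$ of size greater than $j$. Run a method on the null network, and choose $K$ uniformly and independently. The chance that one of its first $q$ evaluations is such a subset is at most $q(k/n)^{j+1}$. Unless that happens, those evaluations have the same results on the planted network. So any task with no common correct answer needs a budget of $\Omega(n^{j+1})$ on one of the networks. It remains to choose parameters.

For (a), take $j>C/\eta$, $k=j+1$ and $\gamma=k+1$.

For (b), choose $r$ in the given interval and put $\gamma=1/r$. Take $k$ large, and let $j$ be the largest integer strictly below $k(1-r)$. By [13], both networks have $a/m$ within $1/k+o(1)$ of $r$, and both have $E\le(j+\gamma)\ln n+O(1)$. For large $k$ the budget is therefore $o(n^{j+1})$. When $r=1/2$ we also have $m/4\le(j+1)\ln n+O(1)$, which gives the statement about $\ell$.

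For (c), choose a rational $\theta$ with $\sqrt\sigma<\theta<\min(1/2,\ \sqrt\sigma+\eta/2)$. Put $j=\theta k$ and $\gamma=1/\theta$. The two values in [13] differ by $(1-2\theta)m-O(1)$, which exceeds the permitted length. Also $n^j=\Theta(e^{\theta^2m})$, so for large $k$ the budget is again $o(n^{j+1})$. QED.

The planted posterior is concentrated on one hypothesis. Concentration alone therefore does not make search efficient, whereas a small value of $N(R)$ does.

The construction uses a negative finding. Allowing only positive findings can improve the exponent $1/4$ by at most a factor $e$. The proof adapts the hidden-set functions of Nemhauser and Wolsey (1978) and Mirrokni, Schapira and Vondrák (2008).

**Theorem 10 (positive findings):** Consider BN2NPS networks with $p_0\ge1/4$ and a single finding, observed present. For any $C>0$ and $0<\eta<1$, no method that sees the likelihood only through evaluations estimates $P(F)$ within a factor 2 using $\Pi\,\ell^{-(1-\eta)/(4e)}$ evaluations.

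**Proof:** Fix $\theta$ with $(1-\eta)/2<\theta<1/2$, and $\zeta$ with $0<\zeta<(1/2-\theta)/e$. For nonnegative arguments define
$$y(s)=\begin{cases}1-s&s\le\theta,\\(1-\theta)e^{-(s-\theta)/(1-\theta)}&s\ge\theta,\end{cases}\qquad G(x,z)=\begin{cases}y(x+z)&z\le\theta,\\(1-z)_+\,e^{-x/(1-\theta)}&z\ge\theta.\end{cases}$$
The function $G$ is continuous. With $b=-y'(x+\min(z,\theta))$, its derivatives away from $z=1$ are
$$-G_z=b\,\mathbf 1[z<1],\qquad -G_x=b\,\min\Big(1,\frac{(1-z)_+}{1-\theta}\Big).$$
Both are nonnegative and nonincreasing in each variable. The first is at least the second, so $G(x,z)\le y(x+z)$.

Fix $k$, give each disease prior $n^{-3}$, and put $m=2ek\ln n$. The null and planted likelihoods are given by
$$\ln L_0(h)=-m\max\big(\zeta,\ y(|h|/k)\big),$$
$$\ln L_K(h)=-m\max\big(\zeta,\ G(|h\setminus K|/k,\ |h\cap K|/k)\big),$$
where $|K|=k$. Each is a nondecreasing submodular function capped at a constant, and so is itself nondecreasing and submodular. Both networks are thus BN2NPS, with $\ell=e^{-m}$.

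The prior probability of $i$ diseases is at most $n^{-2i}/i!=e^{-mi/(ek)}/i!$. The convex function $s/e+y(s)$ has its minimum $(2-\theta)/e$ at $s=1$. So the null network has
$$P(F)\le e\cdot e^{-(2-\theta)m/e}.$$
In the planted network, $K$ alone contributes at least $\frac12e^{-(3/(2e)+\zeta)m}$. By the choice of $\zeta$, this is larger by a factor that grows without bound.

The likelihoods can differ only if $|h\cap K|>\theta k$ and $y(|h|/k)>\zeta$. The second condition bounds $|h|$ independently of $n$. For such an $h$ and random $K$, the first has probability $O(n^{-\theta k})$. As before, $\Omega(n^{\theta k})=\Omega(e^{\theta m/(2e)})$ evaluations are needed. For large $k$ this exceeds the budget. QED.

## CONCLUSIONS

Declining MEP was introduced to prune a search tree and to bound what pruning discards. It also ensures that the discarded probability can be reached by a random walk from the no-disease hypothesis, and measured at a cost proportional to its size. When prior and likelihood are each log-submodular and $p_0$ is constant, this fixes the worst-case evaluation cost of diagnosis at $\ell^{-1/4}$, up to polynomial factors. It also fixes the anytime uncertainty in $\ln P(F)$ at $m-2\sqrt{mt}$, to leading order.

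These guarantees are statistical, and the method has not been tested on clinical cases. The lower bounds do not apply to algorithms, such as Quickscore, that use an explicit formula for the findings. Two quantities remain undetermined: the best dependence on $p_0$ when diseases are common, and the exponent for purely positive findings in BN2NPS networks, which for constant $p_0$ lies between $1/(4e)$ and $1/4$.
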